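# Greedy Bayesian Posterior Approximation from Local Minima of Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy ensembles are trained one member at a time, with a penalty for resembling earlier members. Their guarantees presuppose that each non-convex training problem is solved globally, whereas training returns at best a local minimum. We show that local minima suffice, even when an adversary selects them.

First, we analyze the function space objective of Tiulpin and Blaschko without changing it. Suppose the loss is smooth and the model class is a compact, connected, smooth $d$-dimensional manifold of functions without boundary. Then every sequence of $M$ local minimizers approaches the posterior in reverse KL divergence, provided that the kernel width satisfies $\sigma\to0$ and $M\sigma^{d+2}\to\infty$. The prior in this limit is taken relative to function space volume.

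Second, for unbounded weights we derive a pairwise diversity term that needs no shrinking width. Consider a tanh classifier of any depth with a Gaussian prior. With this term and a fixed confining penalty, every sequence of local minimizers reproduces the Bayesian predictive probabilities and mutual information up to $O(M^{-1/2})$, uniformly on bounded sets of inputs. The constants in both results depend on the model and the posterior.

## 1 Introduction

Deep Ensembles (Lakshminarayanan et al., 2017) are often interpreted as approximate Bayesian inference. However, the distribution of their members is set by the initialization and by the basins of the optimizer. Nothing ties this distribution to posterior mass.

Tiulpin and Blaschko (2022) proposed to control the approximation through a diversity term. Starting from greedy minimization of an $f$-divergence, they train member $k$ on

$$J_k(z)=U(z)+\log\sum_{j<k}\exp\Big(-\frac{|z-z_j|^2}{2\sigma^2}\Big),\tag{1}$$

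where $U$ is the regularized loss and distances are measured between functions. Their combinatorial guarantee concerns a search over the entire model class. Their implementation replaces that search with one run of stochastic gradient descent, and they leave the guarantee for neural network posteriors open.

The original difficulty therefore seems to return: each $J_k$ has many local minima, and the initialization decides which one is found. The question is whether a diversity term can make the ensemble Bayesian *whichever* local minima training finds. We prove that it can, and that (1) already does so on compact smooth model classes.

**Summary of the contributions.**

1. On a compact connected smooth manifold of functions without boundary, and for smooth $U$, we prove that every sequence of local minimizers of (1) approximates the posterior as $\sigma\to0$ and $M\sigma^{d+2}\to\infty$. We give a rate and identify the prior in the limit (Theorem 1).
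2. We derive a pairwise diversity term in weight space. If $\Delta U$ is bounded above, arbitrary local minimizers attain the Monte Carlo rate in a kernel Stein discrepancy, with an explicit constant (Theorem 2).
3. Under polynomial growth and a drift condition, a weighted version with a confining penalty gives error $O(M^{-1/2})$ for smooth posterior expectations (Theorem 3). Deep tanh classifiers with Gaussian priors satisfy these conditions for every dataset (Corollary 1).

## 2 Preliminaries

### 2.1 Problem statement

The target is a probability density $p\propto e^{-U}$ on a $d$-dimensional space, either a compact Riemannian manifold or $\mathbb R^d$. It is the Bayesian posterior when $U$ is the summed negative log-likelihood plus the negative log-prior. A greedy rule specifies an objective $J_k$ from the members $z_1,\dots,z_{k-1}$. We write $\mu_M=\frac1M\sum_{k\le M}\delta_{z_k}$.

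We ask only the following of the optimizer.

**Definition 1 (Stable point).** A point $z$ is *$\varepsilon$-stable* for a $C^2$ function $J$ if $|\nabla J(z)|\le\varepsilon$ and $\Delta J(z)\ge-\varepsilon$.

Every local minimizer is $0$-stable. The definition places no restriction on $J(z)-\inf J$.

### 2.2 A second-order view of ensemble construction

The mechanism is easiest to see for constant $U$ on a flat torus, with a smooth, translation-invariant, positive definite kernel $K$. Let $z_k$ be a local minimizer of $Q_{k-1}=\sum_{j<k}K(\cdot-z_j)$, and put $E_k=-\sum_{i,j\le k}\Delta K(z_i-z_j)$. Then

$$E_k-E_{k-1}=-2\Delta Q_{k-1}(z_k)-\Delta K(0)\le-\Delta K(0).$$

On the other hand, $E_M=M^2\sum_\omega|\omega|^2\hat K(\omega)|\hat\mu_M(\omega)|^2$. So $\hat\mu_M(\omega)=O(M^{-1/2})$ whenever $\omega\ne0$ and $\hat K(\omega)>0$. Local optimality for one objective has given global control of a different quantity.

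The calculation needs the differentiated kernel to be symmetric and positive semidefinite. A non-constant loss or a curved model class generally destroys this structure. Section 3 shows that enough of it survives for (1). Section 4 builds a term for which it is exact.

## 3 Local analysis of the function space objective

### 3.1 Arbitrary local minima approximate the posterior

As in the implementation of Tiulpin and Blaschko, we represent a function by its outputs on finitely many inputs drawn from a weighting distribution. The model class is then a set $\mathcal F\subset\mathbb R^n$.

**Assumption 1.** $\mathcal F$ is a compact, connected, smooth embedded submanifold without boundary, of dimension $d\ge1$, and $U\in C^\infty(\mathcal F)$.

Derivatives, densities and Sobolev norms refer to the induced metric. Define

$$K(z,y)=(2\pi\sigma^2)^{-d/2}e^{-|z-y|^2/2\sigma^2},\qquad Q_k=\sum_{j\le k}K(\cdot,z_j),\qquad q_M=\frac{Q_M}{\int_{\mathcal F}Q_M}.$$

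**Main result.** The following bound is uniform over all runs of the greedy rule.

**Theorem 1.** *Let Assumption 1 hold and fix $\delta\in(0,1)$. There are $C,\eta_0>0$, depending only on $\mathcal F,U,\delta$, with the following property. Let $z_1$ be arbitrary, and let $z_k$ be any $\varepsilon$-stable point of (1) for $2\le k\le M$. If*

$$\eta:=\sigma^{1-\delta}+\varepsilon+\frac1{M\sigma^{d+2}}\le\eta_0,$$

*then*

$$\mathrm{KL}(q_M\|p)+\|q_M-p\|_{H^1}^2+W_1(\mu_M,p)^2\le C\eta .$$

*Proof.* See Appendix A.1. ∎

Here $W_1$ is the Wasserstein distance, so the theorem also controls the ensemble average of every Lipschitz prediction. For local minimizers and $\sigma=M^{-1/(d+3)}$, the bound is $O(M^{-(1-\delta)/(d+3)})$.

The term $1/(M\sigma^{d+2})$ is also the order of the variance, in $H^1$, of a kernel density estimator built from exact independent posterior samples. Arbitrary local minima are thus consistent in $H^1$ for the same range of widths as exact samples.

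### 3.2 The limit and the hypotheses

**Which posterior is obtained.** Suppose $\theta\mapsto z_\theta$ embeds a compact weight manifold onto $\mathcal F$. Local minima in the weights are then local minima on $\mathcal F$. In weight coordinates, the limit has density proportional to

$$e^{-U(z_\theta)}\sqrt{\det\big(Dz_\theta^\top Dz_\theta\big)}.$$

So the weighting distribution affects the limit only through this Jeffreys-type factor in the prior.

**Curvature is needed.** If all members sit at one critical point of $U$, then $\nabla J_k(z_k)=0$ for every $k$. First-order stationarity alone gives no guarantee.

**Compactness cannot simply be dropped.** On $\mathbb R^d$ we have $\Delta J_2=\Delta U-d/\sigma^2$. If $\sup\Delta U<d/\sigma^2$, the second training problem has no local minimum.

## 4 Posterior approximation for parametric functions with unbounded weights

### 4.1 Objective function

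**Derivation of the diversity term.** Now let $\theta\in\mathbb R^d$ denote the weights, and let $\mathcal L=\Delta-\nabla U\cdot\nabla$ be the Langevin generator of $p$. At an $\varepsilon$-stable point of any $J$,

$$\mathcal LJ\ge-\varepsilon(1+|\nabla U|).\tag{2}$$

Let $\mathcal H$ be a Hilbert space of $C^2$ functions with reproducing kernel $\kappa$, in which point evaluations of derivatives up to order two are continuous. The function $\xi_y(\theta)=\mathcal L_y\kappa(\theta,y)$ satisfies $\langle f,\xi_y\rangle_{\mathcal H}=\mathcal Lf(y)$. The associated second-order kernel Stein discrepancy (Barp et al., 2022) is

$$S(\mu_M)=\sup_{\|f\|_{\mathcal H}\le1}\Big|\int\mathcal Lf\,d\mu_M\Big|=\frac1M\Big\|\sum_{k\le M}\xi_{\theta_k}\Big\|_{\mathcal H}.$$

We train member $k$ on

$$J_k(\theta)=V(\theta)-\sum_{j<k}\xi_{\theta_j}(\theta),\tag{3}$$

where $V$ is the loss $U$, possibly with a confining penalty added. Greedy minimization of $S$ would apply $\mathcal L$ to both arguments of $\kappa$. We apply it to only one, and local optimality supplies the other through (2).

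For the Gaussian kernel $\kappa(\theta,y)=(d+2)e^{-|\theta-y|^2/2(d+2)}$ and $V=U$, the objective is

$$J_k(\theta)=U(\theta)+\sum_{j<k}e^{-\frac{|\theta-\theta_j|^2}{2(d+2)}}\Big[d-\frac{|\theta-\theta_j|^2}{d+2}+\nabla U(\theta_j)\cdot(\theta-\theta_j)\Big].\tag{4}$$

**Theorem 2.** *Let $U,V\in C^2$, and let each $\theta_k$ be any $\varepsilon$-stable point of (3). Then*

$$M\,S(\mu_M)^2\le\int\beta\,d\mu_M,\qquad \beta(\theta):=\|\xi_\theta\|_{\mathcal H}^2+2\mathcal LV(\theta)+2\varepsilon\big(1+|\nabla U(\theta)|\big).$$

*In particular, for (4) and $\varepsilon\le1$,*

$$S(\mu_M)^2\le\frac{d+2\sup\Delta U+3}{M}.$$

*Proof.* See Appendix A.2. ∎

The tolerance $\varepsilon$ need not decrease with $M$. For comparison, if $\nabla^2U$ is bounded, exact independent samples give $\mathbb E S^2=(d+\mathbb E_p\Delta U)/M$ for the same Gaussian kernel.

**From discrepancy to predictions.** A small Stein discrepancy does not by itself imply convergence on an unbounded space (Gorham and Mackey, 2017). To control predictions we use a weighted kernel.

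**Assumption 2.** $U$ is smooth, and each of its derivatives grows at most polynomially. The coordinates split into blocks $\theta^{(1)},\dots,\theta^{(D)}$ such that, for some integers $n_l\ge1$ and constants $a,b>0$,

$$\Gamma(\theta):=1+\sum_l|\theta^{(l)}|^{2n_l}\quad\text{satisfies}\quad\nabla U\cdot\nabla\Gamma\ge a\Gamma-b.$$

One block with $n_1=1$ gives the usual dissipativity condition. Several blocks let us cover deep networks.

Put $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$ and $m=d+3$. Let $\kappa_0$ be the Matérn kernel that reproduces $H^m(\mathbb R^d)$. We take

$$\kappa(\theta,y)=\langle\theta\rangle^s\langle y\rangle^s\kappa_0(\theta-y),\qquad V=U+\gamma\Gamma^\nu.\tag{5}$$

Let $\Phi_r$ be the class of $\varphi\in C^m$ with $|\partial^\alpha\varphi|\le\langle\theta\rangle^r$ for all $|\alpha|\le m$.

**Theorem 3.** *Let Assumption 2 hold, and fix an integer $r\ge1$ and any $\gamma>0$. Choose $s$ sufficiently large, and then $\nu$ sufficiently large. With the choice (5), every objective (3) has a minimizer. There is $C<\infty$ such that every sequence of $1$-stable points satisfies, for all $M$,*

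$$\sup_{\varphi\in\Phi_r}\Big|\frac1M\sum_{k\le M}\varphi(\theta_k)-\mathbb E_p\varphi\Big|\le\frac C{\sqrt M}.$$

*If the members are local minimizers, then also $\limsup_M M\,S(\mu_M)^2\le\mathbb E_p\|\xi_\theta\|_{\mathcal H}^2$.*

*Proof.* See Appendix A.3. ∎

The last quantity equals $M\,\mathbb ES^2$ for exact independent samples. Asymptotically, the worst sequence of local minima is therefore at least as good in this discrepancy as exact sampling, including the constant. The penalty $\gamma\Gamma^\nu$ does not change the limit.

### 4.2 Practical implementation

**The resulting algorithm.** For $k=1,\dots,M$:

1. Initialize the weights anywhere.
2. Descend on (3) until a $1$-stable point $\theta_k$ is reached.
3. Store $\theta_k$ and $\nabla U(\theta_k)$.

**Proposition 1.** *Suppose the second and third derivatives of $U$ along unit directions are bounded by $L$. Starting each run at $\theta_0$, one can find $M$ successive $1$-stable points of (4) in a number of descent steps polynomial in $d$, $M$, $L$ and $U(\theta_0)-\inf U$.*

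**The ensemble size.** The constant in Theorem 3 depends on the global geometry of $p$. Some such dependence is unavoidable. Call a rule *local* if $J_k=U+\Omega_k$, where $\Omega_k$ is determined by the earlier members and the germs of $U$ at those members.

**Proposition 2.** *Fix $M<2^d$ and a deterministic local rule that admits a run of $M$ local minimizers for the loss $|\theta|^2/2$. There is a loss $U$ satisfying Assumption 2, with Hessian bounded by an absolute constant, for which some run of $M$ local minimizers misses a ball of posterior mass at least $0.98$.*

*Proof.* Both propositions are proved in Appendix A.4. ∎

## 5 Related work

**Greedy posterior approximation.** The analyses of variational boosting by Locatello et al. (2018) and Campbell and Li (2019) assume that each component is optimized globally, up to a tolerance. Stein Points (Chen et al., 2018) reach discrepancy $O(\sqrt{\log M/M})$ under a similar assumption. Chen et al. (2019) replace the global search with an ergodic Markov chain of growing length. Both Stein Point results use a first-order Stein discrepancy, which differs from $S$. We know of no earlier convergence guarantee for a greedy posterior approximation that allows arbitrary local minimizers.

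The telescoping of a squared norm in our proofs is classical (Blackwell, 1956). Gelfand et al. (2010) observed that herding needs only a sign condition at each step. Our contribution is to obtain such a sign from local optimality.

**Particle methods.** Repulsive ensembles (D'Angelo and Fortuin, 2021) move all members jointly. For Stein variational gradient descent, Banerjee et al. (2024) prove a time-averaged Monte Carlo rate by relating the divergence of the particle velocity to the squared Stein discrepancy. Their identity is close in spirit to Theorem 2. Huix et al. (2024) prove descent and approximation bounds for jointly optimized Gaussian mixtures. Chen et al. (2025) study integration with stationary points of the maximum mean discrepancy. In our setting, earlier members are frozen and the members need not be jointly stationary.

**Self-repelling processes.** Metadynamics deposits kernels along a thermal trajectory (Laio and Parrinello, 2002), and Invernizzi and Parrinello (2020) use a logarithmic bias resembling (1). The quadratic form of Section 2.2 appears in the invariant law of the self-repelling diffusions of Benaïm and Gauthier (2017). A discrete relative is the allocation of balls to locally least loaded vertices of a graph (Bogdan et al., 2013).

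**Tools.** We use the Stein kernel construction of Oates et al. (2017), kernel expansions in the style of Coifman and Lafon (2006), and Lyapunov bounds for the Poisson equation as in Glynn and Meyn (1996). Qiu et al. (2023) discuss the Jacobian factor in function space densities. Proposition 2 is a hidden-mode argument of the type used by Ge et al. (2018).

## 6 Examples

**Normalized networks satisfy Assumption 1.** Let $z_\theta(x)=\sum_ia_i\tanh(w_i\cdot x+b_i)$, with inputs of dimension at least two. The $a_i\neq0$ and the distinct $b_i>0$ are fixed, and the $w_i$ are trainable unit vectors. The weight manifold is a product of spheres.

Following the idea of Fefferman (1994), extend $z_\theta$ to complex $x$. Neuron $i$ has poles on the hyperplanes $w_i\cdot x+b_i\in\mathrm i\pi(\mathbb Z+\frac12)$. Each such hyperplane determines $(w_i,b_i)$. Hence poles of different neurons cannot cancel, and $z_\theta$ determines $\theta$.

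The derivative along tangent vectors $v_i\perp w_i$ is $\sum_ia_i(v_i\cdot x)\operatorname{sech}^2(w_i\cdot x+b_i)$. If it vanishes identically, then $v_i\cdot x=0$ on a pole hyperplane of neuron $i$, so $v_i=0$.

Now take any dense sequence of inputs; independent Gaussian inputs are almost surely dense. By compactness, evaluation on a long enough initial segment is an immersion, and so separates nearby pairs of weights. The remaining pairs form a compact set, so a longer segment separates them too. Theorem 1 then applies to every smooth loss.

**Deep classifiers satisfy Assumption 2.** Consider a fully connected network with tanh hidden layers and a softmax output $\pi_\theta(x)$. Let $U=\ell+\lambda|\theta|^2$, where $\lambda>0$ and $\ell$ is the summed cross-entropy on a finite dataset. For a distribution $\mu$ of weights, put

$$\bar\pi_\mu(x)=\int\pi_\theta(x)\,d\mu,\qquad I_\mu(x)=\mathrm{Ent}(\bar\pi_\mu(x))-\int\mathrm{Ent}(\pi_\theta(x))\,d\mu,$$

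where $\mathrm{Ent}$ is Shannon entropy. The mutual information $I_\mu$ is the out-of-distribution score used by Tiulpin and Blaschko.

**Corollary 1.** *For every such network and dataset, there are $s,\nu$ in (5) with the following property. For every $R$ there is $C_R$ such that every sequence of $1$-stable points of (3) satisfies*

$$\sup_{|x|\le R}\Big(|\bar\pi_{\mu_M}(x)-\bar\pi_p(x)|+|I_{\mu_M}(x)-I_p(x)|\Big)\le\frac{C_R}{\sqrt M}.$$

*Proof.* See Appendix A.5. ∎

## 7 Discussion

Under our smoothness and tail assumptions, a fixed deterministic diversity term removes the dependence of the limiting ensemble on the initialization. No member has to be close to a global optimum, and the optimizer needs no randomness.

The work has several limitations. First, the results concern large ensembles. Theorem 1 needs narrow kernels, so it does not explain the gains observed with eleven members. We report no experiments and do not claim that its rate is optimal.

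Second, Theorem 1 excludes model classes with boundaries or singularities, which general networks have. Theorem 3 allows singular parametrizations, but its kernel acts on weights. A guarantee for a purely function space term on singular classes remains open.

Finally, the proofs need smooth activations, and the training is sequential.

## References

- Banerjee, S., Balasubramanian, K., Ghosal, P. (2024). Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.
- Barp, A., Oates, C., Porcu, E., Girolami, M. (2022). A Riemann–Stein kernel method. *Bernoulli*.
- Benaïm, M., Gauthier, C.-E. (2017). Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Relat. Fields*.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Bogdan, P., Sauerwald, T., Stauffer, A., Sun, H. (2013). Balls into bins via local search. *SODA*.
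- Campbell, T., Li, X. (2019). Universal boosting variational inference. *NeurIPS*.
- Chen, W. Y., et al. (2018). Stein points. *ICML*.
- Chen, W. Y., et al. (2019). Stein point Markov chain Monte Carlo. *ICML*.
- Chen, Z., et al. (2025). Stationary MMD points. arXiv:2505.20754.
- Coifman, R., Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.*
- D'Angelo, F., Fortuin, V. (2021). Repulsive deep ensembles are Bayesian. *NeurIPS*.
- Edmunds, D., Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.*
- Ge, R., Lee, H., Risteski, A. (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
- Gelfand, A., et al. (2010). On herding and the perceptron cycling theorem. *NeurIPS*.
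- Glynn, P., Meyn, S. (1996). A Liapounov bound for solutions of the Poisson equation. *Ann. Probab.*
- Gorham, J., Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.
- Huix, T., Korba, A., Durmus, A., Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*.
- Invernizzi, M., Parrinello, M. (2020). Rethinking metadynamics: from bias potentials to probability distributions. *J. Phys. Chem. Lett.*
- Laio, A., Parrinello, M. (2002). Escaping free-energy minima. *PNAS*.
- Lakshminarayanan, B., Pritzel, A., Blundell, C. (2017). Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*.
- Locatello, F., Khanna, R., Ghosh, J., Rätsch, G. (2018). Boosting variational inference: an optimization perspective. *AISTATS*.
- Meyn, S., Tweedie, R. (1993). Stability of Markovian processes III. *Adv. Appl. Probab.*
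- Oates, C., Girolami, M., Chopin, N. (2017). Control functionals for Monte Carlo integration. *JRSS B*.
- Qiu, S., Rudner, T., Kapoor, S., Wilson, A. (2023). Should we learn most likely functions or parameters? *NeurIPS*.
- Tiulpin, A., Blaschko, M. (2022). Greedy Bayesian posterior approximation with deep ensembles. *TMLR*.

## A Proofs

### A.1 Proof of Theorem 1

Constants depend only on $\mathcal F,U,\delta$. By decreasing $\eta_0$, we may assume that $\sigma$ is small and $\varepsilon\le1$. Write $\|\cdot\|$ for the $L^2(\mathcal F)$ norm, $Q=Q_M$, and $[A]=\sum_{j,k\le M}A(z_k,z_j)$ for a kernel $A$.

For $z,y\in\mathcal F$, put $w=y-z$ and $\Psi(z,y)=\sigma^{-d}e^{-|w|^2/4\sigma^2}$. Any fixed polynomial in $|w|/\sigma$ times $K$ is $O(\Psi)$. Let $P_z$ be the orthogonal projection onto $T_z\mathcal F$, and let $P_z^\perp=I-P_z$.

On a compact embedded manifold, chordal and geodesic distances are comparable, and

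$$P_z-P_y=O(|w|),\qquad P_z^\perp w=O(|w|^2),\qquad\int\Psi(z,y)\,dz\le C.\tag{6}$$

In normal coordinates one also has, uniformly in $y$ and in $\varphi$ with bounded supremum and Lipschitz constant,

$$\int\varphi(z)K(z,y)\,dz=\varphi(y)+O(\sigma).\tag{7}$$

In particular, $\|Q\|\ge cM$.

**Lemma A1.** *For arbitrary points $z_1,\dots,z_M\in\mathcal F$ and smooth $g$:*

*(a) $[\Psi]\le C\|Q\|^2$ and $\|\sum_k\Psi(\cdot,z_k)\|\le C\|Q\|$.*

*(b) $\sigma^j\|Q\|_{H^j}\le C_j\|Q\|$ for every integer $j\ge0$.*

*(c) $|\sum_kg(z_k)|\le C\|Q\|\sum_{j=0}^d\sigma^j\|g\|_{H^j}$.*

*Proof.* Take a maximal $\sigma$-separated set $\{x_i\}$ for the geodesic distance. The balls $D_i$ of radius $\sigma$ about these points cover $\mathcal F$ with bounded overlap, and their volumes are comparable to $\sigma^d$. Let $m_i$ count the members in $D_i$. Since $Q\ge c\sigma^{-d}m_i$ on $D_i$,

$$\sigma^{-d}\sum_im_i^2\le C\|Q\|^2.\tag{8}$$

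On $D_i\times D_j$ we have $\Psi\le C\sigma^{-d}e^{-|x_i-x_j|^2/8\sigma^2}$. At most $C(1+t)^d$ centres lie within distance $t\sigma$ of $x_i$, so the symmetric matrix of these exponentials has bounded row sums. Schur's test and (8) give (a).

Part (b) follows from (a) and $\sigma^j|\nabla_z^jK|\le C_j\Psi$.

The Sobolev inequality on a rescaled ball gives

$$\sigma^d\sup_{D_i}g^2\le C\sum_{j\le d}\sigma^{2j}\int_{D_i}|\nabla^jg|^2.$$

Apply Cauchy–Schwarz and (8) to $\sum_im_i\sup_{D_i}|g|$ to obtain (c). ∎

**Step 1: the consequence of stability.** Let $W=|\nabla U|^2-\Delta U$ and $H=-\Delta+W$, so that $Hp=0$. Since $Q_{k-1}$ is a constant multiple of $e^{J_k-U}$, at $z_k$ we have

$$\frac{\Delta Q_{k-1}}{Q_{k-1}}=\Delta J_k-\Delta U+|\nabla J_k-\nabla U|^2\ge W-C\varepsilon .$$

Summing over $k$ and using Lemma A1(a),

$$\sum_{j<k}(H_zK)(z_k,z_j)=\sum_{k\ge2}(HQ_{k-1})(z_k)\le C\varepsilon\|Q\|^2.\tag{9}$$

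**Step 2: a positive energy.** Define tangent fields $X_i(z)=P_ze_i$ for $i\le n$, and operators

$$\mathcal A_if=p^{-1}\operatorname{div}(pfX_i)=X_if+b_if .$$

Here $b=h-\nabla U$, where $h=(\operatorname{div}X_i)_i$ is the mean curvature vector, which is normal to $\mathcal F$. The symmetric kernel $B=\sum_i\mathcal A_i^z\mathcal A_i^yK$ equals

$$B(z,y)=K\Big[\frac{\operatorname{tr}(P_zP_y)}{\sigma^2}+\Big(b(z)+\frac{P_zw}{\sigma^2}\Big)\cdot\Big(b(y)-\frac{P_yw}{\sigma^2}\Big)\Big].\tag{10}$$

Let $u_i=\sum_k(\mathcal A_i^yK)(\cdot,z_k)$. In the reproducing kernel Hilbert space of $K$, we have $\sum_i\|u_i\|_K^2=[B]$. The integral operator of $K$ is uniformly bounded on $L^2(\mathcal F)$ by (6), so $\|u_i\|^2\le C\|u_i\|_K^2$.

The vector $(\mathcal A_i^yK)_i$ equals $K\,(b(y)-P_yw/\sigma^2)$. By (6),

$$P_zb(y)=-\nabla U(z)+O(|w|),\qquad P_zP_yw=P_zw-(P_z-P_y)P_y^\perp w=P_zw+O(|w|^3).$$

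Also $\nabla_zK=KP_zw/\sigma^2$. The tangential part of that vector at $z$ is therefore $-(\nabla_zK+K\nabla U)+O(\sigma\Psi)$. Summing over the members and applying Lemma A1(a),

$$\|\nabla Q+Q\nabla U\|^2\le C[B]+C\sigma^2\|Q\|^2.\tag{11}$$

**Step 3: the defect is nearly symmetric.** Put $T=B-H_zK$. We have

$$\Delta_zK=K\Big[\frac{|P_zw|^2}{\sigma^4}+\frac{h(z)\cdot w-d}{\sigma^2}\Big].$$

With (10), this gives $T=K(c_0+c_2/\sigma^2+c_4/\sigma^4)$, where

$$\begin{aligned}
c_0&=b(z)\cdot b(y)-W(z),\\
c_2&=-\tfrac12\|P_z-P_y\|_F^2+h(z)\cdot w+b(y)\cdot P_zw-b(z)\cdot P_yw,\\
c_4&=P_zw\cdot P_y^\perp w=(P_y^\perp w-P_z^\perp w)\cdot P_y^\perp w.
\end{aligned}$$

These functions are smooth and independent of $\sigma$. By (6) and the normality of $h$, they satisfy $c_j=O(|w|^j)$.

Taylor expansion in the chart $y\mapsto P_zw$ gives $c_j(z,y)=\pi_j(z,w)+O(|w|^{j+1})$. Here $\pi_j$ is a homogeneous polynomial of degree $j$ in $w$, with coefficients smooth in $z$. Since $j$ is even, $\pi_j(y,-w)=\pi_j(z,w)+O(|w|^{j+1})$. With $\pi=\pi_0+\pi_2+\pi_4$, we obtain

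$$T=K\,\pi(z,w/\sigma)+O(\sigma\Psi),\qquad T(z,y)-T(y,z)=O(\sigma\Psi).\tag{12}$$

On the diagonal, $B$ and $T$ are $O(\sigma^{-d-2})$. The symmetry of $B$, together with (9), (12) and Lemma A1(a), yields

$$\begin{aligned}
[B]&=\sum_kB(z_k,z_k)+2\sum_{j<k}(H_zK+T)(z_k,z_j)\\
&\le[T]+C(\sigma+\varepsilon)\|Q\|^2+CM\sigma^{-d-2}.
\end{aligned}\tag{13}$$

**Step 4: cancellation in the defect.** The kernel $T$ is not small pointwise. We show that to leading order it consists of derivatives of $K$.

Put $x=w/\sigma$. For any polynomial $\tau(z,x)$ in $x$ with smooth coefficients,

$$\sigma X_i(K\tau)=K\big[(P_zx)_i\,\tau-(P_z\nabla_x\tau)_i+\sigma X_i\tau\big],$$

where the last $X_i$ acts only on the coefficients. Iterate this identity, and then use $P_zx=x+O(\sigma|x|^2)$. For each word $\alpha$ in the indices,

$$(\sigma X)^\alpha K=K\big[x^\alpha+\tau_\alpha(z,x)\big]+O(\sigma\Psi),$$

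where $\tau_\alpha$ has degree less than $|\alpha|$ and smooth coefficients independent of $\sigma$. By induction on the degree, (12) becomes

$$T=a_0(z)K+\sum_{1\le|\alpha|\le4}a_\alpha(z)(\sigma X)^\alpha K+O(\sigma\Psi),\tag{14}$$

with smooth coefficients independent of $\sigma$.

We claim that $a_0=0$. Integrate (14) against $p(z)\,dz$. The left side vanishes, because $\int(\mathcal A_if)p=0$ for every smooth $f$ and $Hp=0$. After integration by parts, the terms with $|\alpha|\ge1$ are $O(\sigma)$. By (7), $a_0(y)p(y)=O(\sigma)$. Letting $\sigma\to0$ proves the claim.

Apply Lemma A1(c) to $g=\sum_{1\le|\alpha|\le4}a_\alpha(\sigma X)^\alpha Q$, and Lemma A1(a) to the remainder:

$$|[T]|\le C\|Q\|\sum_{j=1}^{d+4}\sigma^j\|Q\|_{H^j}+C\sigma\|Q\|^2.$$

Let $\rho=\|Q\|_{H^1}/\|Q\|$. Then $\rho\ge1$, and $\sigma\rho\le C$ by Lemma A1(b). Choose an integer $N\ge1+(d+3)/\delta$. For $1\le j\le d+4$, the number $t=(j-1)/(N-1)$ is at most $\delta$. Sobolev interpolation and Lemma A1(b) give

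$$\sigma^j\|Q\|_{H^j}\le C\big(\sigma\|Q\|_{H^1}\big)^{1-t}\big(\sigma^N\|Q\|_{H^N}\big)^t\le C(\sigma\rho)^{1-\delta}\|Q\|.$$

Hence

$$|[T]|\le C\sigma^{1-\delta}\rho\,\|Q\|^2.\tag{15}$$

**Step 5: conclusion.** Let $\zeta=\|\nabla Q+Q\nabla U\|/\|Q\|$, so that $\rho\le\zeta+C$. Combining (11), (13), (15) and $\|Q\|\ge cM$ gives $\zeta^2\le C\eta+C\sigma^{1-\delta}\zeta$. Therefore $\zeta^2\le C\eta$.

The function $q_M/p-1$ has $p$-mean zero and gradient $(\nabla q_M+q_M\nabla U)/p$. Since $\mathcal F$ is compact and connected, the Poincaré inequality gives

$$\|q_M-p\|_{H^1}\le C\zeta\|q_M\|\le C\zeta\big(\|p\|+\|q_M-p\|\big).$$

For small $\eta_0$ the last term is absorbed, so $\|q_M-p\|_{H^1}^2\le C\eta$.

Finally, $\mathrm{KL}(q_M\|p)\le\int(q_M-p)^2/p$ and $W_1(q_M,p)\le C\|q_M-p\|$. By (7), $W_1(\mu_M,q_M)\le C\sigma$. ∎

### A.2 Proof of Theorem 2

Let $h_k=\sum_{j\le k}\xi_{\theta_j}$, so that $h_{k-1}=V-J_k$. The reproducing property and (2) give

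$$\begin{aligned}
\|h_k\|_{\mathcal H}^2-\|h_{k-1}\|_{\mathcal H}^2&=\|\xi_{\theta_k}\|_{\mathcal H}^2+2\mathcal Lh_{k-1}(\theta_k)\\
&=\|\xi_{\theta_k}\|_{\mathcal H}^2+2\mathcal LV(\theta_k)-2\mathcal LJ_k(\theta_k)\le\beta(\theta_k).
\end{aligned}$$

Summing over $k$ proves the first claim.

With $t=|\theta-y|$, the Gaussian kernel is $(d+2)-t^2/2+t^4/(8(d+2))+O(t^6)$. Since $\Delta^2t^4=8d(d+2)$, we get

$$\|\xi_\theta\|_{\mathcal H}^2=\mathcal L_\theta\mathcal L_y\kappa|_{y=\theta}=d+|\nabla U(\theta)|^2 .$$

Also $\mathcal LU=\Delta U-|\nabla U|^2$. For $\varepsilon\le1$ this gives

$$\beta\le d+2\Delta U-|\nabla U|^2+2+2|\nabla U|\le d+2\Delta U+3.\qquad∎$$

### A.3 Proof of Theorem 3

We use two published facts.

**(F1)** Suppose $U$ is smooth, and $G\ge1$ is smooth, has compact sublevel sets, and satisfies $\mathcal LG\le-cG+b'$ with $c>0$. Then the Langevin diffusion does not explode and $\mathbb E_pG<\infty$. Moreover, for some $C,c'>0$, its semigroup satisfies $|P_t\varphi-\mathbb E_p\varphi|\le CGe^{-c't}$ for all $|\varphi|\le G$. This is Theorem 6.1 of Meyn and Tweedie (1993), applied to a nondegenerate diffusion.

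**(F2)** Let $H^j_s=\langle\theta\rangle^sH^j(\mathbb R^d)$, with norm $\|\langle\theta\rangle^{-s}f\|_{H^j}$. For all real $j,s$, the map $1-\Delta:H^{j+2}_s\to H^j_s$ is an isomorphism (Edmunds and Triebel, 1996, Chapter 4).

**Drift.** Both $|\nabla\Gamma|$ and $|\Delta\Gamma|$ are $o(\Gamma)$ at infinity. For every $\nu\ge1$, Assumption 2 therefore gives

$$\mathcal L\Gamma^\nu=\nu\Gamma^\nu\Big[\frac{\Delta\Gamma}\Gamma+(\nu-1)\frac{|\nabla\Gamma|^2}{\Gamma^2}-\frac{\nabla U\cdot\nabla\Gamma}\Gamma\Big]\le-\frac{a\nu}2\Gamma^\nu+b_\nu.\tag{16}$$

Since $\langle\theta\rangle^2\le C\Gamma$, (F1) shows that $p$ has all moments.

**The Poisson equation.** For $\varphi\in\Phi_r$, put $\bar\varphi=\varphi-\mathbb E_p\varphi$ and $f=-\int_0^\infty P_t\bar\varphi\,dt$. By (F1) with $G=\Gamma^r$, we have $|f|\le C\Gamma^r$ uniformly in $\varphi$. For $\psi\in C_c^\infty$, reversibility gives

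$$\mathbb E_p[f\,\mathcal L\psi]=-\int_0^\infty\frac d{dt}\mathbb E_p[\bar\varphi\,P_t\psi]\,dt=\mathbb E_p[\bar\varphi\psi].$$

So $\mathcal Lf=\bar\varphi$ in distributions. Equivalently,

$$(1-\Delta)f=f-\bar\varphi-\nabla U\cdot\nabla f.\tag{17}$$

The growth bound shows that $f$ is bounded in $H^0_{s_0}$ for some $s_0$. Suppose it is bounded in $H^j_{s_j}$, with $0\le j<m$. By polynomial growth of the derivatives of $U$ and $\varphi$, the right side of (17) is bounded in $H^{j-1}_{s_{j+1}}$ for some $s_{j+1}$. Since $1-\Delta$ is injective on tempered distributions, (F2) shows that $f$ is bounded in $H^{j+1}_{s_{j+1}}$.

After $m$ steps, $\|f\|_{H^m_s}\le C$ for each fixed $s\ge s_m$, uniformly over $\Phi_r$.

**The rate.** The kernel (5) reproduces $\mathcal H=H^m_s$. Since $m>d/2+2$, its elements are $C^2$, the required derivative evaluations are continuous, and

$$\|\xi_\theta\|_{\mathcal H}\le C\langle\theta\rangle^s(1+|\nabla U(\theta)|).$$

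Every term of $\beta$ other than $2\gamma\mathcal L\Gamma^\nu$ thus has polynomial growth of a degree independent of $\nu$. By (16), $\sup\beta<\infty$ for large $\nu$.

Elements of $\mathcal H$ are $O(\langle\theta\rangle^s)$. So for large $\nu$, each $J_k$ is also coercive and has a minimizer. Theorem 2 now gives

$$\Big|\int\bar\varphi\,d\mu_M\Big|=\Big|\int\mathcal Lf\,d\mu_M\Big|\le\|f\|_{\mathcal H}\,S(\mu_M)\le\frac C{\sqrt M}.$$

**The asymptotic constant.** Every $C_c^\infty$ function is a multiple of an element of $\Phi_r$, so $\mu_M\to p$ weakly. The function $\beta$ is continuous and bounded above, so $\limsup\int\beta\,d\mu_M\le\mathbb E_p\beta$. Since $p$ has all moments, integration by parts gives $\mathbb E_p\mathcal LV=0$. For $\varepsilon=0$ we conclude that $\mathbb E_p\beta=\mathbb E_p\|\xi_\theta\|_{\mathcal H}^2$. ∎

### A.4 Proofs of Propositions 1 and 2

**Proposition 1.** Suppose the first $k-1$ members have been found, and let $h=h_{k-1}$. By Theorem 2, $\|h\|_{\mathcal H}^2\le M(d+2Ld+3)$. For a unit vector $v$, the reproducing property gives

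$$|h|^2\le(d+2)\|h\|_{\mathcal H}^2,\qquad|\partial_v^2h|^2\le\frac{3\|h\|_{\mathcal H}^2}{d+2},\qquad|\partial_v^3h|^2\le\frac{15\|h\|_{\mathcal H}^2}{(d+2)^2}.$$

So the second and third directional derivatives of $J_k$ are bounded by $\Lambda=1+L+2\|h\|_{\mathcal H}$. At a point that is not $1$-stable, one of two steps applies.

- If $|\nabla J_k|>1$, move a distance $1/\Lambda$ against the gradient. This lowers $J_k$ by at least $1/(2\Lambda)$.
- If $\Delta J_k<-1$, some coordinate has $\partial_i^2J_k<-1/d$. Move a distance $2/(\Lambda d)$ along it, with the sign that makes the linear term nonpositive. This lowers $J_k$ by at least $2/(3\Lambda^2d^3)$.

The total decrease is at most $U(\theta_0)-\inf U+2\sqrt{d+2}\,\|h\|_{\mathcal H}$, which bounds the number of steps as claimed. ∎

**Proposition 2.** In the ball of radius $8\sqrt d$, choose a maximal set of points with pairwise distances exceeding $4\sqrt d$. Comparing volumes shows that it has at least $2^d$ points. The closed balls of radius $2\sqrt d$ about them are disjoint.

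Take a run of $M<2^d$ local minimizers for $U_0=|\theta|^2/2$. One of these balls, with centre $v$, contains no member. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set

$$U=U_0-45d\,\chi\big(|\theta-v|/\sqrt d\big).$$

This loss satisfies Assumption 2, and its Hessian is bounded by an absolute constant. It agrees with $U_0$ near every member. By induction, the same sequence is a valid run for $U$.

On the cube $v+[-1,1]^d$ we have $U\le-4.5d$. So $e^{-U}$ has integral at least $(2e^{4.5})^d$ over the missed ball, and at most $(2\pi)^{d/2}$ outside it. The ratio exceeds $70$. ∎

### A.5 Proof of Corollary 1

Let $\theta^{(l)}$ contain the weights and biases of layer $l$, for $1\le l\le D$, and put $t_l=|\theta^{(l)}|$. All derivatives of tanh are bounded, so all derivatives of $U$ grow at most polynomially.

On the training set, the input to each layer is bounded, as is the gradient of the cross-entropy in the logits. Backpropagation gives $|\nabla_{\theta^{(l)}}\ell|\le C\prod_{j>l}t_j$.

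Take $n_l=2^l$. Since $t_j\le\Gamma^{1/(2n_j)}$,

$$t_l^{2n_l-1}\prod_{j>l}t_j\le\Gamma^{\,1-2^{-l-1}+\sum_{j=l+1}^D2^{-j-1}}=\Gamma^{\,1-2^{-D-1}}.$$

Consequently

$$\nabla U\cdot\nabla\Gamma\ge4\lambda(\Gamma-1)-C\Gamma^{\,1-2^{-D-1}}\ge2\lambda\Gamma-b,$$

and Assumption 2 holds.

For $|x|\le R$, the coordinates of $\pi_\theta(x)$ and the function $\mathrm{Ent}(\pi_\theta(x))$ lie in $C_R\Phi_r$, where $r$ depends only on the architecture. Theorem 3 bounds the errors of their ensemble averages by $C_R/\sqrt M$.

It remains to treat $\mathrm{Ent}(\bar\pi_{\mu_M}(x))$. The set $\{\bar\pi_p(x):|x|\le R\}$ is a compact subset of the open simplex. Hence $|\mathrm{Ent}(u)-\mathrm{Ent}(\bar\pi_p(x))|\le C_R|u-\bar\pi_p(x)|$ for every probability vector $u$. Taking $u=\bar\pi_{\mu_M}(x)$ completes the proof. ∎
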